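# Sharp Limits of Bandwidth Learning for the Mean Change Rate of Functional Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kong, Yu, Tong, and Wang (2026) estimate derivatives from streaming functional data with a data-driven bandwidth, and report that this bandwidth converges more slowly for dense than for non-dense data. We determine the best possible rates for the derivative of the mean. We consider $N$ periodic curves, each measured with noise at $m$ independent uniform times, and a local quadratic smoother with a smooth compactly supported kernel. The mean has Sobolev smoothness $s>3$, the random deviations have smoothness $r\in(1,3]$, and fourth moments are bounded. For every $m$, the minimax relative error in learning the asymptotically optimal bandwidth is
$$(Nm)^{-4(s-3)/(4s+1)}+N^{-(s-3)/(s-r)}+N^{-1/2}.$$
For $m=O(N^{3/4})$ and bandwidths of order $(Nm)^{-1/7}$, we also find the minimax excess loss over the bandwidth that is best for the observed sample. It equals $N^{-1}$ once $s\ge17/4$. If $s>13/4$ and $m=o(N^{2/5})$, an explicit offline selector has smaller loss than any given deterministic bandwidth sequence in this range, including the true optimal one, with probability tending to one.

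**KEYWORDS:** Bandwidth selection; Change rate; Functional data; Minimax lower bound; Phase transition

## 1. Introduction

### 1.1. Bandwidth Selection in Derivative Estimation

The change rate of a mean function describes the dynamics of a population of curves, and kernel smoothing is a standard way to estimate it (Liu and Müller 2009; Dai, Müller, and Tao 2018). The effect of sampling density on estimation accuracy is well understood for the mean (Cai and Yuan 2011; Zhang and Wang 2016). It has also been studied for derivatives (Ghale-Joogh and Hosseini-Nasab 2021; Berger and Holzmann 2025). Much less is known about how accurately the bandwidth itself can be learned.

For independent observations, the literature distinguishes two targets. The first is the deterministic bandwidth that minimizes the mean integrated squared error (MISE) or its leading terms. Learning it amounts to estimating a quadratic functional (Bickel and Ritov 1988; Donoho and Nussbaum 1990). Root-$n$ accuracy is possible under enough smoothness (Fan and Marron 1992), also for density derivatives (Wu 1997).

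The second target is the random bandwidth that minimizes the integrated squared error (ISE) of the sample at hand. When the curve itself is estimated, this target fluctuates around the first by a relative amount $n^{-1/10}$ (Härdle, Hall, and Marron 1988). Hall and Marron (1991) showed for densities that no selector can track it at a faster rate, even under very strong smoothness. Hall and Johnstone (1992), the work closest to ours, reduced this problem to a quadratic functional and obtained efficient selectors.

### 1.2. Bandwidth Learning for Streaming Functional Data

For samples of curves, Hart and Wehrly (1993) studied the consistency of cross-validation, and Yang and Yao (2023) gave rates for online plug-in bandwidths. Kong et al. (2026) carried the online approach over to change rates. With $S=Nm$ measurements, their Theorem 3 states that the bandwidth for the mean change rate has relative error $O_p(S^{-2/5})$ for non-dense data, meaning $m=o(N^{3/4})$. For dense data the stated error is $O_p(S^{-2/9})$. They attribute the difference to the greater complexity of dense data.

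This article asks how far such results can be improved. In the periodic model with uniform design of Section 2.1, it makes three contributions.

- We find the minimax rate for the deterministic target for every $m$, and attain it in one pass. This rate never deteriorates as $m$ grows, and it is never faster than $N^{-1/2}$.
- For $m=O(N^{3/4})$ and bandwidths of order $S^{-1/7}$, we find the minimax excess loss over the random target at every smoothness $s>3$. For this target and $s\ge17/4$, denser sampling does make the relative error larger.
- For $s>13/4$ and $m=o(N^{2/5})$, we show that aiming at the deterministic target is suboptimal in rate, even if that target is hit exactly. We also obtain a sharp constant for smooth Gaussian models when $m\to\infty$ and $m=o(N^{3/4})$.

The reduction to quadratic functionals and the random-sign mixtures in our lower bounds are classical ideas from the papers in Section 1.1. For independent data and a very smooth mean, an excess loss of order $N^{-1}$ is what the reduction of Hall and Johnstone suggests. We are not aware of earlier matching bounds across smoothness levels and sampling densities for either target.

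Section 2 describes the model and two selectors, Section 3 states the theory, and Section 4 discusses its scope. All proofs are in the Appendix.

## 2. New Methods for Bandwidth Learning

### 2.1. Model of Functional Data

After pooling the blocks received so far, the data are
$$Y_{ij}=\mu(T_{ij})+\Phi_i(T_{ij})+\epsilon_{ij},\qquad i=1,\dots,N,\quad j=1,\dots,m .$$
All functions have period one. The times $T_{ij}$ are uniform on $[0,1)$, the $\Phi_i$ are copies of a centered process $\Phi$, and the $\epsilon_{ij}$ are copies of a centered error with variance $\sigma^2$. All of these are independent. We let $N\to\infty$ with $m=m_N\ge1$, and put $S=Nm$ and $h_0=S^{-1/7}$.

Let $\omega_k=2\pi k$, and let $f_k$ be the Fourier coefficients of $f$. Write $\|f\|$ for the $L^2$ norm and $\|f\|_s^2=\sum_k(1+\omega_k^2)^s|f_k|^2$. Put $\varphi_k(t)=\sqrt2\cos(\omega_kt)$.

**Assumption 1.** Fix $s>3$, $1<r\le3$ and $M\ge4\|\varphi_1\|_s$. The model belongs to the class $\mathcal P$ defined by
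$$\|\mu\|_s\le M,\quad \theta:=\|\mu'''\|^2\ge M^{-1},\quad E\|\Phi\|_r^4\le M^4,\quad \sigma^2\ge M^{-1},\quad E\epsilon^4\le M^4 .$$

**Assumption 2.** The kernel $W$ is a symmetric, infinitely differentiable probability density supported in $[-1,1]$.

Let $\hat\mu'_h(t)$ be the slope of the local quadratic fit at $t$ with weights $W\{(T_{ij}-t)/h\}$. Differences are taken on the circle, and the slope is set to zero if the fit is singular. Define
$$\alpha=\int u^2W,\qquad \kappa=\frac1{6\alpha}\int u^4W,\qquad v=E\|\Phi\|^2+\sigma^2,\qquad \nu=\frac v{\alpha^2}\int u^2W^2 .$$

### 2.2. Learning the Asymptotically Optimal Bandwidth

The part of the asymptotic MISE that depends on $h$ is $\kappa^2\theta h^4+\nu/(Sh^3)$. Its minimizer is
$$h^*=\Big(\frac{3\nu}{4\kappa^2\theta S}\Big)^{1/7}.\tag{1}$$
This is the target in equation (7) of Kong et al. (2026), except that they include in $\nu$ a between-subject term whose contribution to their MISE does not depend on the bandwidth. Our lower bounds compare models that differ only in $\mu$, so they also hold if $\nu$ is replaced by any positive number that does not depend on $\mu$.

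Let $y_{ik}=m^{-1}\sum_jY_{ij}e^{-\mathrm i\omega_kT_{ij}}$ and $y_k=N^{-1}\sum_iy_{ik}$. With $p_1=\lceil\min\{S^{2/(4s+1)},N^{1/(2s-2r)}\}\rceil$, set
$$\hat\theta=\frac1{N(N-1)}\sum_{|k|\le p_1}\omega_k^6\Big\{\Big|\sum_iy_{ik}\Big|^2-\sum_i|y_{ik}|^2\Big\},\qquad \hat v=\frac1S\sum_{i,j}Y_{ij}^2-\sum_{|k|\le N^{1/12}}|y_k|^2 .$$
The plug-in selector $\hat h_{\rm PI}$ is (1) evaluated at $(\hat\theta,\hat v)$, or $h_0$ if either estimate is not positive.

This selector needs only $O(p_1+N^{1/12})$ running sums. If the horizon is unknown, restart whenever the number of subjects doubles and use the estimates from the last completed segment. That segment contains at least a quarter of the subjects, so the rate is unchanged.

### 2.3. Learning the Sample-Optimal Bandwidth

Fix $\mathcal H=[\underline c\,h_0,\bar c\,h_0]$, with constants chosen so that $2\underline c\,h_0\le h^*\le\bar c\,h_0/2$ throughout $\mathcal P$. Define the loss, the sample-optimal bandwidth and the regret by
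$$\mathrm{ISE}(h)=\|\hat\mu_h'-\mu'\|^2,\qquad h^\circ=\arg\min_{h\in\mathcal H}\mathrm{ISE}(h),\qquad \mathrm{Reg}(h)=\mathrm{ISE}(h)-\mathrm{ISE}(h^\circ).$$
Whenever regret or $h^\circ$ is discussed, selectors take values in $\mathcal H$.

The function $\bar W(u)=\alpha^{-1}\int_u^\infty wW(w)\,dw$ is a smooth symmetric density. Put $G(w)=\int\bar W(u)\cos(u\sqrt w)\,du$.

**Algorithm 1 (loss-tracking selector).**

1. Set $s'=\min(s,17/4)$ and $p=\lceil S^{2/(4s'+1)}\rceil$.
2. Form the pilot derivative $\tilde g(t)=\sum_{|k|\le p}\mathrm i\omega_ky_ke^{\mathrm i\omega_kt}$.
3. Output a minimizer $\hat h$ over $\mathcal H$ of
$$\mathrm{Cr}(h)=\|\hat\mu_h'-\tilde g\|^2+\frac{2\hat v}S\sum_{|k|\le p}\omega_k^2G(h^2\omega_k^2).$$

The second term corrects for the noise shared by the two estimates. The criterion has the form of the penalized comparison of Lacour, Massart, and Rivoirard (2017), who use an overfitted pilot. For $s>13/4$ our pilot is much smoother than $\hat\mu'_h$. The first term then retains the realized high-frequency noise of $\hat\mu'_h$, which a plug-in rule replaces by its expectation.

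## 3. Theoretical Results

Assumptions 1 and 2 hold throughout. A selector $\tilde h$ is any measurable function of all the data, so our lower bounds also cover online selectors. Unless a model is fixed, $O_p$ and $o_p$ are uniform over $\mathcal P$.

We call $a_N$ the *minimax rate* for an error $\mathcal E(\tilde h)$ if some selector has $\mathcal E=O_p(a_N)$ and, for some $c>0$,
$$\liminf_{N\to\infty}\ \inf_{\tilde h}\ \sup_{P\in\mathcal P}P\{\mathcal E(\tilde h)\ge ca_N\}>0 .$$

### 3.1. Minimax Rate for the Asymptotically Optimal Bandwidth

**Theorem 1.** For every sequence $m_N$, the minimax rate for $|\tilde h/h^*-1|$ is
$$S^{-4(s-3)/(4s+1)}+N^{-(s-3)/(s-r)}+N^{-1/2},$$
and $\hat h_{\rm PI}$ attains it.

The first term is the classical rate for $S$ independent measurements. The second arises because rough deviations can imitate fine structure in the mean, and no increase in $m$ removes it. The rate is $N^{-1/2}$ exactly when $s+r\ge6$ and $m\gtrsim N^{(25-4s)/(8s-24)}$.

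For bounded $m$, the rate $S^{-2/5}$ is attainable uniformly if and only if $s\ge31/6$. For $m\asymp N^{3/4}$ and $s\ge5$, the rate $S^{-2/9}\asymp N^{-7/18}$ improves to $N^{-1/2}$.

The root-$N$ barrier persists without uniformity.

**Corollary 1.** Let $\mu=A\varphi_1$ and $\Phi=\xi\varphi_1$, with $\xi$ and $\epsilon$ standard normal. For any sequence $m_N$, no selector satisfies $\tilde h/h^*-1=o_p(N^{-1/2})$ for every $A\in[1,2]$.

The rate $S^{-2/5}$ is faster than $N^{-1/2}$ when $m\gg N^{1/4}$, and $S^{-2/9}$ is faster when $m\gg N^{5/4}$. The regularity conditions of Kong et al. (2026) are in a supplement that we have not consulted. Unless those conditions exclude this analytic Gaussian model or these values of $m$, the two rates cannot hold there.

### 3.2. Minimax Regret

Let $\bar s=\min\{\max(s,13/4),17/4\}$ and
$$\delta_N=N^{-1}+S^{-8(\bar s-2)/(4\bar s+1)} .$$

**Theorem 2.** If $m=O(N^{3/4})$, the minimax rate for $\mathrm{Reg}(\tilde h)$ is $\delta_N$, and $\hat h$ attains it.

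**Corollary 2.** Suppose that $m=O(N^{3/4})$.

(i) A selector with $\mathrm{ISE}(\tilde h)/\mathrm{ISE}(h^\circ)=1+o_p(1)$ exists if and only if $m=o(N^{3/4})$.

(ii) If $m=o(N^{3/4})$, the minimax rate for $|\tilde h/h^\circ-1|$ is $S^{2/7}\delta_N^{1/2}$.

There are three smoothness regimes.

| Smoothness | Minimax regret | Relative error for $h^\circ$, bounded $m$ |
|---|---|---|
| $3<s\le13/4$ | $S^{-5/7}+N^{-1}$ | $N^{-1/14}$ |
| $13/4<s<17/4$ | $S^{-8(s-2)/(4s+1)}+N^{-1}$ | $N^{2/7-4(s-2)/(4s+1)}$ |
| $s\ge17/4$ | $N^{-1}$ | $N^{-3/14}$ |

For $s\ge17/4$, the rate in (ii) is $m^{2/7}N^{-3/14}$, which increases with $m$. The loss contains a cross term between the smoothing bias and the average of the $\Phi_i'$. More measurements shrink the squared bias and the noise variance faster than this cross term, and they cannot separate the average of the $\Phi_i$ from $\mu$.

### 3.3. Statistical Efficiency

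The next result covers $h^*$, every other deterministic bandwidth in $\mathcal H$, and every plug-in rule that is sufficiently accurate.

**Theorem 3.** Fix $P\in\mathcal P$ and let $m=o(N^{3/4})$. Let $h_N\in\mathcal H$ be deterministic, possibly depending on $P$, and let $\tilde h\in\mathcal H$ satisfy $\tilde h/h_N-1=o_p(S^{-1/14})$. Then
$$\lim_{c\downarrow0}\ \limsup_{N\to\infty}P\{\mathrm{Reg}(\tilde h)\le cS^{-5/7}\}=0 .$$
If also $s>13/4$ and $m=o(N^{2/5})$, then $\mathrm{Reg}(\hat h)/\mathrm{Reg}(\tilde h)\to0$ in probability, and
$$P\{\mathrm{ISE}(\hat h)<\mathrm{ISE}(\tilde h)\}\to1 .$$

Thus $m\asymp N^{2/5}$ is a further threshold inside the non-dense regime. Below it, and for $s>13/4$, Algorithm 1 outperforms exact knowledge of $h^*$. The gain is of second order, since the loss itself has order $S^{-4/7}$.

**Theorem 4.** Let $s\ge17/4$, $m\to\infty$ and $m=o(N^{3/4})$. Fix $P\in\mathcal P$ with $\|\mu\|_s<M$ and $\theta>M^{-1}$, and put $V=\mathrm{Var}\langle\mu''',\Phi'\rangle$.

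(i) We have
$$N\,\mathrm{Reg}(\hat h)\xrightarrow{d}\frac{2V}{7\theta}\chi^2_1 .$$

(ii) Suppose that $\Phi$ is Gaussian, $V>0$, and $\psi=V^{-1}E(\langle\mu''',\Phi'\rangle\Phi)$ has $\|\psi\|_s<\infty$. Let $P_t$ be the model with $\mu$ replaced by $\mu+tN^{-1/2}\psi$. Then (i) holds under $P_t$, uniformly over bounded $t$, and for every $w>0$,
$$\lim_{C\to\infty}\liminf_{N\to\infty}\ \inf_{\tilde h}\sup_{|t|\le C}P_t\{N\,\mathrm{Reg}(\tilde h)>w\}\ \ge\ P\Big\{\frac{2V}{7\theta}\chi_1^2>w\Big\}.$$

Under these conditions the constant cannot be improved in the local minimax sense. It depends on neither the kernel nor the measurement error.

## 4. Conclusion and Discussion

Whether dense data make bandwidth learning harder depends on the target. For $h^*$ they never do, although the number of subjects limits the accuracy. For $h^\circ$ and a smooth mean they do, and at the semi-dense boundary $m\asymp N^{3/4}$ no selector uniformly matches the best loss to first order.

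The results have several limitations. They concern the mean change rate, and we do not treat the covariance. The upper bounds use periodicity, a uniform design, a common $m$ and known smoothness indices. Assumption 2 excludes the Epanechnikov kernel, although the proofs of Theorem 1 and Corollary 1 do not use smoothness of $W$. Finally, regret is defined for the full-data smoother, and Algorithm 1 is offline. Whether its rate can be attained with few stored statistics and an unknown horizon remains open.

## Appendix: Technical Results

### A.1. Preliminaries

Constants $c,C>0$ do not depend on $N$ or on the model in $\mathcal P$. Let $\Pi_p$ be the projection onto frequencies $|k|\le p$, and let $\bar\Phi=N^{-1}\sum_i\Phi_i$. We use $\|\Phi\|_\infty\le C\|\Phi\|_r$ and $\|\bar\Phi\|_r=O_p(N^{-1/2})$.

Index the measurements by $a=(i,j)$, and put $e_a=Y_a-\mu(T_a)$. With $\delta_T$ the point mass at $T$, define
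$$\zeta_a=e_a\delta_{T_a}-\Phi_i,\qquad\tilde\zeta_a=Y_a\delta_{T_a}-\mu-\Phi_i,\qquad z=\frac1S\sum_a\zeta_a,\qquad\tilde z=\frac1S\sum_a\tilde\zeta_a .$$
The $y_k$ are the Fourier coefficients of $\mu+\bar\Phi+\tilde z$. Given $\mathcal C=\sigma(\Phi_1,\dots,\Phi_N)$, the pairs $(\zeta_a,\tilde\zeta_a)$ are independent and centered.

**Lemma 1.** Let $z^*$ be $z$ or $\tilde z$.

(a) For $\mathcal C$-measurable $f$, $E(\langle z^*,f\rangle^2\mid\mathcal C)\le B\|f\|^2/S$, where $B$ does not depend on $f$ and $EB\le C$.

(b) For a deterministic, real, even and summable Fourier multiplier $A=(A_k)$,
$$E\Big|\langle z,Az^*\rangle-\frac vS\sum_kA_k\Big|\le\frac CS\Big\{\Big(\sum_kA_k^2\Big)^{1/2}+N^{-1/2}\sum_k|A_k|\Big\}.$$

(c) $\hat v-v=O_p(N^{-1/2})$.

*Proof.* Put $B_i=\sigma^2+(\|\mu\|_\infty+\|\Phi_i\|_\infty)^2$, so that $EB_i^2\le C$. The conditional variance of $\langle\zeta_a^*,f\rangle$ is at most $B_i\|f\|^2$. This gives (a).

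For (b), expand $\langle z,Az^*\rangle=S^{-2}\sum_{a,a'}\langle\zeta_a,A\zeta^*_{a'}\rangle$. The terms with $a\ne a'$ are centered, and are uncorrelated unless they involve the same unordered pair. Each has second moment at most $E(B_iB_{i'})\sum A_k^2$. Their contribution therefore obeys the bound.

A diagonal term equals $e_aY_a^*\sum A_k$, with $Y_a^*=e_a$ or $Y_a$, plus three terms containing a centering function. By Cauchy–Schwarz, these three have expected absolute value at most $C(\sum A_k^2)^{1/2}$. Also, $S^{-1}\sum_ae_aY_a^*$ averages $N$ independent subject means with expectation $v$ and bounded variance. This proves (b).

For (c), $S^{-1}\sum Y_a^2=v+\|\mu\|^2+O_p(N^{-1/2})$. With $\Pi=\Pi_{N^{1/12}}$, the sum subtracted in $\hat v$ equals
$$\|\mu\|^2-\|(I-\Pi)\mu\|^2+2\langle\Pi\mu,\bar\Phi+\tilde z\rangle+\|\Pi(\bar\Phi+\tilde z)\|^2 .$$
By (a) and $s>3$, the last three terms are $O_p(N^{-1/2})$. ∎

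The lower bounds use three testing problems. In each, the errors are standard normal, the null mean is $\varphi_1$, the alternative mean is $\varphi_1+\eta$, and $\Phi$ has the same law under both hypotheses. Below, $\xi$ is standard normal and $\tau>0$ is a small constant.

- **(T1)** $\Phi=\tau\xi\varphi_1$ and $\eta=\tau N^{-1/2}\varphi_1$.
- **(T2)** $\Phi=\tau n^{-r}\xi\varphi_n$ and $\eta=\tau n^{-r}N^{-1/2}\varphi_n$, where $n=\lceil N^{1/(2s-2r)}\rceil$.
- **(T3)** $\Phi=0$ and $\eta=\tau S^{-1/2}n^{-1/4}\sum_{k=n}^{2n-1}\pm\varphi_k$, with independent uniform signs and $2\le n\le2S^{2/(4s+1)}$.

**Lemma 2.** For all small $\tau$ and large $N$, these models lie in $\mathcal P$. In each problem, the total variation distance between the null and alternative laws of the data is at most $1/2$.

*Proof.* In each case $\|\eta\|_s\le C\tau$ and $E\|\Phi\|_r^4\le C\tau^4$, which gives membership.

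In (T1) and (T2), reveal the complete curves. Their sufficient statistic is a normal mean shifted by one standard deviation. The distance is thus at most that between $\mathcal N(0,1)$ and $\mathcal N(1,1)$, which is below $1/2$.

In (T3), let $\tilde\eta$ be an independent copy of $\eta$. We have $\|\eta\|_\infty^2\le2\tau^2n^{3/2}/S\to0$ and $\|\eta\|^2=\tau^2n^{1/2}/S$. Since $e^w\le1+w+w^2$ for $|w|\le1$, the null second moment of the mixture likelihood ratio is
$$E\Big(\int e^{\eta\tilde\eta}\Big)^S\le E\exp\Big\{S\langle\eta,\tilde\eta\rangle+\frac{2\tau^4n^2}S\Big\}=\{1+o(1)\}\cosh^n(\tau^2n^{-1/2})\le e^{\tau^4/2}+o(1).$$
This is below $2$ for small $\tau$, which gives the claim. ∎

### A.2. Proofs of Theorem 1 and Corollary 1

*Upper bound.* In this subsection write $p=p_1$. Let $D_i$ have Fourier coefficients $(\mathrm i\omega_k)^3y_{ik}$ for $|k|\le p$, and zero otherwise. Its mean is $d=\Pi_p\mu'''$. If $\Sigma$ is its covariance operator, conditioning on $\Phi_i$ gives
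$$\langle\Sigma f,f\rangle\le E\langle\Phi,\Pi_pf'''\rangle^2+Cm^{-1}\|\Pi_pf'''\|^2 .$$
The Hilbert–Schmidt norm is monotone on positive operators and is bounded by the trace. Hence
$$\langle\Sigma d,d\rangle\le Cp^{2(6-r-s)_+}+Cm^{-1}p^{2(6-s)_+},\qquad\|\Sigma\|_{\rm HS}\le Cp^{6-2r}+Cm^{-1}p^{13/2}.$$

The statistic $\hat\theta$ averages $\langle D_i,D_{i'}\rangle$ over $i\ne i'$. Its bias is $O(p^{6-2s})$, and its variance is
$$\frac{4\langle\Sigma d,d\rangle}N+\frac{2\|\Sigma\|_{\rm HS}^2}{N(N-1)} .$$
The choice of $p$ gives $N^{-1}\le Cp^{2r-2s}$ and $S^{-1}\le Cp^{-2s-1/2}$. Substituting, we obtain $\hat\theta-\theta=O_p(p^{6-2s}+N^{-1/2})$, which is the stated rate. Lemma 1(c) and (1) complete the bound, since $\theta$ and $v$ are bounded away from zero and infinity.

*Lower bound.* Take $n=\lceil S^{2/(4s+1)}\rceil$ in (T3). In (T1), (T2) and (T3), the alternative increases $\theta$ by deterministic amounts of respective orders
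$$N^{-1/2},\qquad n^{6-2r}/N\asymp N^{-(s-3)/(s-r)},\qquad n^{13/2}/S\asymp S^{-4(s-3)/(4s+1)} .$$
Since $\nu$ is unchanged, $\log h^*$ changes by the same orders. A selector whose relative error is below a small multiple of this change identifies the hypothesis. By Lemma 2, it fails to do so with probability at least $1/4$ under some model. Taking the largest of the three changes proves Theorem 1. ∎

For Corollary 1, $h^*$ is a known multiple of $A^{-2/7}$. A selector of the stated kind would give an estimator with $\hat A-A=o_p(N^{-1/2})$ for every $A$. Then $\pi_N(A)=P_A(|\hat A-A|\ge N^{-1/2}/2)$ tends to zero pointwise, so $\int_1^2\pi_N\to0$. The argument for (T1) gives $\pi_N(A)+\pi_N(A+N^{-1/2})\ge1/2$. Integrating over $A$ yields a contradiction. ∎

### A.3. Expansion of the Loss

From now on $m=O(N^{3/4})$, so that
$$h_0^{7/2}=S^{-1/2}\le N^{-1/2}\le Ch_0^2 .\tag{2}$$
We use the parameter $x=h^2$, whose range $\mathcal X$ has length of order $h_0^2$. Write $g_x=\hat\mu_h'$, $\ell(x)=\mathrm{ISE}(h)$, $x^*=(h^*)^2$ and $x^\circ=(h^\circ)^2$. Dots and $\partial$ denote derivatives in $x$.

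Convolution with $h^{-1}\bar W(\cdot/h)$ is the Fourier multiplier $G_x=(G(x\omega_k^2))_k$. The function $G$ is smooth on $[0,\infty)$, it decreases rapidly together with all its derivatives, and $G(0)=1$, $G'(0)=-\kappa$.

All stochastic bounds below are uniform in $x\in\mathcal X$. They follow from pointwise moment bounds, conditional on $\mathcal C$ where needed, through
$$\sup_{\mathcal X}\|F\|\le\|F(x_1)\|+\int_{\mathcal X}\|\dot F\|\,dx,\qquad x_1\in\mathcal X.\tag{3}$$
In each application, $h_0^2\partial$ preserves the bound on the kernel or multiplier involved.

**Lemma 3.** We have $g_x=G_x(\mu+\bar\Phi+z)'+\rho_x$, where
$$\|\partial^j\rho_x\|=O_p\{h_0^{-2j}(h_0^4+h_0N^{-1/2})\},\qquad j=0,1,2 .$$

*Proof.* Let $U(u)=(1,u,u^2)^\top$. Let $R(t',t)$ be the remainder at $t'$ of the quadratic Taylor expansion of $\mu$ about $t$. Put
$$\hat\Gamma=\frac1{Sh}\sum_a(WUU^\top)\Big(\frac{T_a-t}h\Big),\qquad\hat u=\frac1{Sh}\sum_a(WU)\Big(\frac{T_a-t}h\Big)\{R(T_a,t)+e_a\}.$$
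When $\hat\Gamma$ is invertible, $g_x-\mu'=h^{-1}(0,1,0)\hat\Gamma^{-1}\hat u$. The matrix $\Gamma=E\hat\Gamma$ is constant and positive definite.

For $j\le3$ and $l\le1$, the entries of $(h_0^2\partial)^j\partial_t^l(\hat\Gamma-\Gamma)$ are centered with variance $O\{(Sh_0^3)^{-1}\}=O(h_0^4)$. Applying (3) in both $x$ and $t$ gives
$$\sup_{x,t}\|(h_0^2\partial)^j(\hat\Gamma-\Gamma)\|=O_p(h_0^2),\qquad j\le2 .$$
So $\hat\Gamma$ is everywhere invertible with probability tending to one, and $\hat\Gamma^{-1}-\Gamma^{-1}$ obeys the same bound.

On the kernel support, $|R(t',t)|\le Ch_0^2\int_{|w-t|\le\bar ch_0}|\mu'''(w)|\,dw$. As a function of $t$, this envelope has norm $O(h_0^3)$. Split $\hat u=u_1+u_2+u_3+u_4$ into the mean of the $R$ part, its fluctuation, the contribution of $\bar\Phi$, and the contribution of $z$. Since $(Sh_0)^{-1/2}=h_0^3$, their norms are respectively
$$O(h_0^3),\qquad O_p(h_0^6),\qquad O_p(N^{-1/2}),\qquad O_p(h_0^3).$$
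The same orders hold after applying $(h_0^2\partial)^j$.

By symmetry, $(0,1,0)\Gamma^{-1}(WU)(u)=uW(u)/\alpha=-\bar W'(u)$. Therefore
$$h^{-1}(0,1,0)\Gamma^{-1}(u_1+u_3+u_4)=G_x(\mu+\bar\Phi+z)'-\mu' .$$
What remains is $\rho_x=h^{-1}(0,1,0)\{(\hat\Gamma^{-1}-\Gamma^{-1})\hat u+\Gamma^{-1}u_2\}$. The product rule gives the bound. ∎

Write $g_x-\mu'=b_x+n_x+\rho_x$, where $b_x=G_x(\mu+\bar\Phi)'-\mu'$ and $n_x=G_xz'$. Put $b_x^0=\kappa x\mu'''+\bar\Phi'$.

**Lemma 4.** For $j=0,1,2$,
$$\partial^j\ell(x)=\partial^j\Big\{\|b_x^0\|^2+\frac\nu{Sx^{3/2}}\Big\}+o_p(h_0^{4-2j}).\tag{4}$$
Moreover,
$$\dot\ell(x)=\partial\|b_x\|^2+\partial\|n_x\|^2+o_p(h_0^{5/2}),\tag{5}$$
and for every fixed $f$ with $\|f\|_1<\infty$,
$$\langle\dot g_x,f'\rangle=\kappa\langle\mu''',f'\rangle+o_p(1).\tag{6}$$

*Proof.* Let $\iota=\min(s-3,r-1,1)>0$. For $j\le3$,
$$\Big|w^j\frac{d^j}{dw^j}\{G(w)-1+\kappa w\}\Big|\le Cw^{1+\iota/2},\qquad\Big|w^j\frac{d^j}{dw^j}\{G(w)-1\}\Big|\le Cw^{\iota/2}.$$
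Apply the first bound to $\mu'$ and the second to $\bar\Phi'$. With (2), this gives
$$\|\partial^j\{(G_x-I)\mu'-\kappa x\mu'''\}\|+\|\partial^j(G_x-I)\bar\Phi'\|=O_p(h_0^{2+\iota-2j}).\tag{7}$$
In particular, $\partial^j(b_x-b^0_x)$ obeys this bound. Also $\|\partial^jb_x^0\|_\iota=O_p(h_0^{2-2j})$, and $\|\partial^jn_x\|=O_p(h_0^{2-2j})$ by Lemma 1(a).

For the cross term, $\langle\partial^jb_x,\partial^ln_x\rangle=-\langle z,\{(\partial^lG_x)\partial^jb_x\}'\rangle$. The multiplier acting on $\partial^jb_x$ is bounded by $Ch_0^{-1-2l}\min(1,h_0|\omega_k|)^\iota$. Treating $b_x^0$ and $b_x-b_x^0$ separately, the test function has norm $O_p(h_0^{1+\iota-2j-2l})$. Lemma 1(a) then yields
$$\partial^j\langle b_x,n_x\rangle=O_p(h_0^{9/2+\iota-2j}).$$

Next, $\|n_x\|^2=\langle z,Qz\rangle$ with $Q_k=\omega_k^2G(x\omega_k^2)^2$. Parseval's identity gives $v\sum Q_k=\nu x^{-3/2}$. We have $\sum|\partial^jQ_k|=O(h_0^{-3-2j})$ and $\{\sum(\partial^jQ_k)^2\}^{1/2}=O(h_0^{-5/2-2j})$. By Lemma 1(b),
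$$\partial^j\{\|n_x\|^2-\nu/(Sx^{3/2})\}=O_p(h_0^{9/2-2j}).$$
By Lemma 3 and (2), the terms of $\partial^j\ell$ that involve $\rho_x$ are $O_p(h_0^{5-2j})$. This proves (4) and (5).

Finally, (6) follows from (7), from $\|\dot\rho_x\|=O_p(h_0)$, and from $\langle\dot n_x,f'\rangle=O_p(S^{-1/2}h_0^{-3}\|f\|_1)=o_p(1)$. ∎

We record three consequences. First, (4) gives
$$\dot\ell(x)=2\kappa^2\theta x\{1-(x^*/x)^{7/2}\}+2\kappa\langle\mu''',\bar\Phi'\rangle+o_p(h_0^2),\tag{8}$$
$$\ddot\ell(x)=\kappa^2\theta\{2+5(x^*/x)^{7/2}\}+o_p(1).\tag{9}$$
With probability tending to one, $c\le\ddot\ell\le C$ on $\mathcal X$, and hence
$$\ell(x)-\ell(x^\circ)\ge c(x-x^\circ)^2,\qquad x\in\mathcal X.\tag{10}$$

Second, let $\mathcal I$ be the event $|\langle\mu''',\bar\Phi'\rangle|\le\kappa\underline c^2h_0^2/(2M)$. On $\mathcal I$, apart from an event of vanishing probability, (8) makes $\dot\ell$ negative at the left endpoint of $\mathcal X$ and positive at the right. Then $\dot\ell(x^\circ)=0$ and
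$$\ell(x)-\ell(x^\circ)\asymp(x-x^\circ)^2\asymp\dot\ell(x)^2,\qquad x\in\mathcal X.\tag{11}$$

Third, if $m=o(N^{3/4})$, then $N^{-1/2}=o(h_0^2)$. So $P(\mathcal I)\to1$ and $x^\circ/x^*=1+o_p(1)$. For each fixed $C$, (9) then gives
$$\ell(x)-\ell(x^\circ)=\{1+o_p(1)\}\frac{\dot\ell(x)^2}{14\kappa^2\theta}\quad\text{uniformly over }|x-x^\circ|\le CN^{-1/2}.\tag{12}$$

### A.4. Proofs of Theorem 2 and Corollary 2

Let $p$ be as in Algorithm 1, and put $\Pi=\Pi_p$ and $q=\min(p,h_0^{-1})$. Then $q\ge S^{1/9}$ and $\delta_N\asymp N^{-1}+q^9/S^2$. Regard $\mathrm{Cr}$ as a function of $x$, and put $\Delta=\tfrac12\partial(\ell-\mathrm{Cr})$.

**Lemma 5.** $\Delta(x)=\kappa\langle\mu''',\bar\Phi'\rangle+O_p(q^{9/2}/S)+o_p(N^{-1/2})$.

*Proof.* Let $A_k=\omega_k^4G'(x\omega_k^2)$, so that $\langle\dot G_xf_1',f_2'\rangle=\langle f_1,Af_2\rangle$. For every $l$, we have $|A_k|\le C_l\,\omega_k^4(1+h_0|\omega_k|)^{-l}$. Direct differentiation gives
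$$\Delta(x)=\langle\dot g_x,\tilde g-\mu'\rangle-\frac{\hat v}S\sum_{|k|\le p}A_k,$$
where
$$\dot g_x=\dot G_x(\mu+\bar\Phi+z)'+\dot\rho_x,\qquad\tilde g-\mu'=\{(\Pi-I)\mu+\Pi\bar\Phi+\Pi\tilde z\}' .$$
We bound each resulting term.

*The remainder.* Since $p\le CS^{2/13}$,
$$\|\tilde g-\mu'\|=O_p\{p^{1-s}+N^{-1/2}+(p^3/S)^{1/2}\}=O_p(h_0^{7/4}).$$
By Lemma 3 and (2), $\dot\rho_x$ contributes $O_p(h_0^{15/4}+h_0^{3/4}N^{-1/2})=o_p(N^{-1/2})$.

*The term in $\mu$ alone.* It is at most $C_lp^{4-2s}(1+h_0p)^{-l}$ in absolute value. For $s\ge13/4$, we have $p\asymp q$, and this is $O(p^{4-2s'})=O(q^{9/2}/S)$. For $s<13/4$, $h_0p$ grows as a power of $S$, so a large $l$ gives the same bound.

*The two terms in $\mu$ and $\bar\Phi$.* Their sum is $\langle\dot G_x\mu',(2\Pi-I)\bar\Phi'\rangle$. By (7) and $\|(I-\Pi)\bar\Phi'\|=O_p(p^{1-r}N^{-1/2})$, it equals $\kappa\langle\mu''',\bar\Phi'\rangle+o_p(N^{-1/2})$.

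*The term in $\bar\Phi$ alone.* By (7), it is $O_p(h_0^\iota N^{-1/2})$.

*The two terms in $\bar\Phi$ and noise.* By Lemma 1(a) and $\|A\bar\Phi\|\le Ch_0^{-3}\|\bar\Phi\|_1$, they are $O_p(h_0^{1/2}N^{-1/2})$.

*The two terms in $\mu$ and noise.* By Lemma 1(a), they are $O_p(S^{-1/2}h_0^{-(4-s)_+})$. This is $O_p(q^{9/2}/S)$ in each range of $s$:

- For $s\ge4$, use $q\ge S^{1/9}$.
- For $s\le13/4$, use $(2s-1)/14\ge5/14$.
- For $13/4<s<4$, we need $(2s-1)/14\ge4(s-2)/(4s+1)$. This is $8s^2-58s+111\ge0$, which holds because the discriminant is negative.

*The term in noise alone.* Over $|k|\le p$, we have $\sum A_k^2\le Cq^9$ and $\sum|A_k|\le Cq^5$. Lemma 1(b) and (c) give
$$\langle z,A\Pi\tilde z\rangle-\frac{\hat v}S\sum_{|k|\le p}A_k=O_p\Big(\frac{q^{9/2}}S+\frac{q^5}SN^{-1/2}\Big).$$
Since $q^5/S\le h_0^2\to0$, the lemma follows. ∎

*Upper bound.* Let $\hat x=\hat h^2$. Since $\mathrm{Cr}(\hat x)\le\mathrm{Cr}(x^\circ)$,
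$$\mathrm{Reg}(\hat h)\le2\sup|\Delta|\cdot|\hat x-x^\circ| .$$
With (10) and Lemma 5, this gives $\mathrm{Reg}(\hat h)=O_p(\sup\Delta^2)=O_p(\delta_N)$.

*Lower bound.* The target is random, so we first turn a selector into a test. Let $\ell_0(x)=\|g_x-\varphi_1'\|^2$, which can be computed from the data. Under the null, $\ell=\ell_0$. Under the alternative,
$$\dot\ell_0(x)-\dot\ell(x)=2\langle\dot g_x,\eta'\rangle .$$
Suppose that two conditions hold:

1. $P(\mathcal I)\ge0.9$ under every model in the testing problem.
2. Under the alternative, $\inf_x|\langle\dot g_x,\eta'\rangle|\ge d_N$ with probability tending to one.

Given $\tilde h$, reject the null when $|\dot\ell_0(\tilde h^2)|\ge d_N$. Apart from an event of vanishing probability, either kind of error implies $|\dot\ell(\tilde h^2)|\ge d_N$. By Lemma 2, the two error probabilities sum to at least $1/2$. Hence (11) gives
$$\sup_{P\in\mathcal P}P\{\mathrm{Reg}(\tilde h)\ge cd_N^2\}\ge0.15-o(1),\tag{13}$$
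uniformly over selectors.

In (T1), condition 1 holds for small $\tau$ by (2). By (6),
$$\langle\dot g_x,\eta'\rangle=-\tau N^{-1/2}\{\kappa(2\pi)^4+o_p(1)\}.$$
So (13) holds with $d_N\asymp N^{-1/2}$. This suffices when $s\ge17/4$.

For $s<17/4$, also use (T3) with $n=\lfloor c_1q\rfloor$. Choose $c_1\le1$ so small that $G'(x\omega_k^2)\le-\kappa/2$ for all $|k|\le2n$ and $x\in\mathcal X$. Since $\Phi=0$, condition 1 is trivial. The data also have the law of a sample with $(N,m)=(S,1)$, so Lemma 3 gives $\|\dot\rho_x\|=O_p(h_0^2)$. Because $\varphi_1$ and $\eta$ have disjoint frequencies,
$$\langle\dot g_x,\eta'\rangle=\langle\eta,A\eta\rangle+\langle z,A\eta\rangle+\langle\dot\rho_x,\eta'\rangle .$$
Uniformly over the signs,
$$-\langle\eta,A\eta\rangle\ge\frac{c\,n^{9/2}}S,\qquad\langle z,A\eta\rangle=O_p\Big(\frac{n^{17/4}}S\Big),\qquad\langle\dot\rho_x,\eta'\rangle=O_p\Big(\frac{h_0^2n^{5/4}}{S^{1/2}}\Big).$$
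Relative to the first term, the second has order $n^{-1/4}\to0$. The third has relative order $S^{3/14}n^{-13/4}=O(S^{3/14-13/36})\to0$. So (13) holds with $d_N\asymp q^{9/2}/S$. The larger of the two lower bounds has order $\delta_N$, which proves Theorem 2. ∎

For Corollary 2, (4) with $j=0$ shows that $\mathrm{ISE}(h^\circ)/h_0^4$ is bounded away from zero and infinity in probability. Also, $\delta_N/h_0^4\to0$ if and only if $m=o(N^{3/4})$. Theorem 2 therefore gives (i). Part (ii) follows from Theorem 2, (11), and $|\tilde h/h^\circ-1|\asymp|\tilde h^2-x^\circ|/h_0^2$. ∎

### A.5. Proof of Theorem 3

We use de Jong (1987, Proposition 3.2). Let $\Omega=\sum_{a<b}w_{ab}$, where $w_{ab}=w_{ba}$ is a function of the $a$th and $b$th of a set of independent variables, with conditional mean zero given either one. Suppose that the three sums over distinct indices
$$\sum Ew_{ab}^4,\qquad\sum Ew_{ab}^2w_{ac}^2,\qquad\sum Ew_{ab}w_{bc}w_{cd}w_{da}\tag{14}$$
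are $o\{(\mathrm{Var}\,\Omega)^2\}$. Then $\Omega/(\mathrm{Var}\,\Omega)^{1/2}\xrightarrow{d}\mathcal N(0,1)$.

Take $h=h_N$ and $x=h^2$. The multiplier $\dot Q$ from Lemma 4 is convolution with $h^{-5}J(\cdot/h)$, where $J$ is a fixed, nonzero, smooth, even function supported in $[-2,2]$. Put $w_{ab}=h^5\langle\zeta_a,\dot Q\zeta_b\rangle$.

Given $\mathcal C$, the diagonal terms of $\partial\|n_x\|^2=\langle z,\dot Qz\rangle$ are independent. Their sum differs from its conditional mean by $O_p(S^{-3/2}h^{-5})=o_p(h_0^{5/2})$. By (5),
$$\dot\ell(x)=F_N+2S^{-2}h^{-5}\Omega+o_p(h_0^{5/2}),\tag{15}$$
where $F_N$ is $\mathcal C$-measurable.

Now condition on $\mathcal C$. The variable $w_{ab}$ is $e_ae_bJ\{(T_a-T_b)/h\}$ centered in each argument. Its inner product with $\epsilon_a\epsilon_bJ\{(T_a-T_b)/h\}$ is $\sigma^4h\int J^2$, which is also the second moment of the latter variable. Cauchy–Schwarz gives $E(w_{ab}^2\mid\mathcal C)\ge\sigma^4h\int J^2$. Thus $\mathrm{Var}(\Omega\mid\mathcal C)\ge cS^2h$.

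With $\bar e_a=|\epsilon_a|+\|\Phi_i\|_\infty$,
$$|w_{ab}|\le C\bar e_a\bar e_b\{1(|T_a-T_b|\le2h)+h\}.$$
Given $\mathcal C$, the $\bar e_a$ are independent of each other and of the times, and $\sum_aE(1+\bar e_a^4\mid\mathcal C)=O_p(S)$. The conditional versions of (14) are therefore $O_p(S^2h)$, $O_p(S^3h^2)$ and $O_p(S^4h^3)$. All three are $o_p(S^4h^2)$.

Apply de Jong's result along almost surely convergent subsequences. The conditional distribution function of the standardized $\Omega$ then converges uniformly, in probability, to the standard normal one. The middle term of (15) has conditional standard deviation at least a constant times $h_0^{5/2}$. Hence, for every $u>0$,
$$\limsup_{N\to\infty}P\{|\dot\ell(h_N^2)|\le uh_0^{5/2}\}\le Cu .$$

By assumption and (9), $\dot\ell(\tilde h^2)-\dot\ell(h_N^2)=o_p(h_0^{5/2})$. Since $h_0^5=S^{-5/7}$, (11) proves the first claim. If $s>13/4$ and $m=o(N^{2/5})$, then $\delta_N=o(S^{-5/7})$, and Theorem 2 gives the remaining claims. ∎

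### A.6. Proof of Theorem 4

Here $q^{9/2}/S\asymp S^{-1/2}=o(N^{-1/2})$. By Theorem 2 and (10), $\hat x-x^\circ=O_p(N^{-1/2})=o_p(h_0^2)$. With probability tending to one, $\hat x$ is therefore interior and $\partial\mathrm{Cr}(\hat x)=0$. Lemma 5 gives
$$\dot\ell(\hat x)=2\kappa\langle\mu''',\bar\Phi'\rangle+o_p(N^{-1/2}).$$
By (12),
$$N\,\mathrm{Reg}(\hat h)=\frac2{7\theta}\big(N^{1/2}\langle\mu''',\bar\Phi'\rangle\big)^2+o_p(1).$$
The central limit theorem proves (i). The expansion is uniform over $\mathcal P$, which contains $P_t$ for bounded $t$ and large $N$. Under $P_t$ the law of $\bar\Phi$ is unchanged and the mean converges to $\mu$ in $\|\cdot\|_s$, so the same limit holds.

For the lower bound, let $\xi_i=\langle\mu''',\Phi_i'\rangle\sim\mathcal N(0,V)$. By Gaussianity, $\Phi_i-\xi_i\psi$ is independent of $\xi_i$. Under $P_t$ the curves are
$$\mu+(tN^{-1/2}+\xi_i)\psi+(\Phi_i-\xi_i\psi).$$
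By sufficiency, the data can be generated from one $\mathcal N(t,V)$ variable by a randomization that does not involve $t$. The classical minimax bound for a normal mean then shows that every estimator $\hat t$ satisfies
$$\sup_{|t|\le C}P_t(|\hat t-t|>u)\ge P(V\chi_1^2>u^2)-\varepsilon_C(u),\tag{16}$$
where $\varepsilon_C(u)\to0$ as $C\to\infty$ and does not depend on $N$ or $\hat t$.

Given a selector $\tilde h$, put $\ell_0(x)=\|g_x-\mu'\|^2$ and $\hat t=N^{1/2}\dot\ell_0(\tilde h^2)/(2\kappa)$. Since $\langle\mu''',\psi'\rangle=1$, (6) shows that under $P_t$,
$$N^{1/2}\dot\ell(\tilde h^2)=2\kappa(\hat t-t)+o_p(1),$$
uniformly over $|t|\le C$ and over selectors.

On the event $N\,\mathrm{Reg}(\tilde h)\le w$, (10) allows us to apply (12), which gives $2(\hat t-t)^2/(7\theta)\le w+o_p(1)$. Use (16) with any $u^2>7\theta w/2$. Letting $N\to\infty$, then $C\to\infty$, and finally $u^2\downarrow7\theta w/2$ proves (ii). ∎
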